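\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{insight}{Insight}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Global Convergence of the Reduced BBR Fluid Models\\
on a Single Bottleneck with Arbitrary Round-Trip Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced fluid models of Scherrer, Legner, Perrig and Schmid describe
BBRv1 and BBRv2 by ordinary differential equations without feedback lags.
Their stability theorems are local. They also require equal propagation
delays, except in buffers so shallow that the delays drop out of the
equations.

We remove both restrictions. For any number of flows of one BBR version on a
single bottleneck, any propagation delays and any buffer size, we prove that
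every trajectory with positive bandwidth estimates converges, and we describe
the limit. The reduced BBRv2 model, which has no loss response, has one
globally asymptotically stable equilibrium, as we show with an explicit
Lyapunov function. In deep buffers, BBRv1 gives the whole link to the flows
of largest delay. BBRv2 keeps the queue more than four times shorter, but
serves only $\Theta(\sqrt N)$ of $N$ flows in the limit when their delays are
evenly spread over a fixed interval.
\end{abstract}

\section{Introduction}

BBR~\cite{bbr} sets its sending rate from estimates of bandwidth and
propagation delay. When several flows share a link, each estimate depends on
the other flows and on the queue that they build together. It is therefore
not evident that the flows ever settle on an allocation.

Scherrer, Legner, Perrig and Schmid~\cite{slps} addressed this question by
condensing their fluid models of BBRv1 and BBRv2 into \emph{reduced} models.
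By linearization, they obtained asymptotic stability in three cases: BBRv1
with equal delays in a deep buffer, BBRv1 in a buffer so shallow that no
congestion window ever binds, and BBRv2 with equal delays
\cite[Theorems 2, 3 and 5]{slps}. Later stability analysis has turned to the
competition between BBR and CUBIC~\cite{sps}. To our knowledge, the three
theorems remain the strongest convergence results for BBR flows competing with
each other in these models.

Two gaps remain. First, linearization says nothing about states far from
equilibrium, such as the state just after a new flow has joined. Second, flows
rarely have equal delays, and the deep-buffer equilibria of~\cite{slps} cease
to exist on a single queue as soon as two delays differ. Measurements show
that delay differences strongly affect BBR~\cite{hock,ma}.

In this paper, we close both gaps for the same reduced models on a single
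bottleneck. Let $d_1\ge d_2\ge\dots\ge d_N$ be the propagation delays, and let
$B$ be the queuing delay of a full buffer. We contribute the following
results:
\begin{itemize}
\item We prove that every BBRv1 trajectory with positive estimates converges,
for all delays and buffer sizes (Theorem~\ref{thm:v1}). If $B<d_2$, the buffer
fills and the limit is unique. If $B\ge d_2$, only the flows of largest delay
keep a positive rate.
\item We identify an equilibrium of BBRv2 for all delays and buffer sizes
(Theorem~\ref{thm:eq}) and prove that it is globally asymptotically stable
(Theorem~\ref{thm:gas}). This is our main result.
\item We bound the exponential rate of BBRv2 convergence outside two
borderline cases. Locally, the bound also holds for flows that adapt at
different speeds (Theorem~\ref{thm:rate}).
\item For $B\ge d_2/4$, we determine exactly which BBRv2 flows starve, and we
show that the limiting queuing delay lies in $[d_2/9,\,d_2/4)$
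(Theorem~\ref{thm:share}).
\end{itemize}

\section{Network Fluid Model}

We consider $N\ge2$ flows that share one bottleneck link, which holds the only
queue in the network. Flow $i$ has round-trip propagation delay $d_i$, where
$d_1\ge\dots\ge d_N>0$. We write $z_+=\max(z,0)$.

\paragraph{Link-Arrival Rate.}
Rates are measured in units of the link capacity. If flow $i$ sends at rate
$x_i$, then the arrival rate and the share of flow $i$ are
\[
 y=\sum_i x_i,\qquad s_i=x_i/y .
\]

\paragraph{Queue Length.}
With unit capacity, the queue length $q$ equals the queuing delay. It is
confined to $[0,B]$ by a buffer of size $B\in(0,\infty]$:
\begin{equation}\label{eq:q}
 \dot q=\begin{cases}
 \max(y-1,0)&\text{if }q=0,\\
 y-1&\text{if }0<q<B,\\
 \min(y-1,0)&\text{if }q=B.
 \end{cases}
\end{equation}

\section{BBR Fluid Model}

This section restates the reduced models from \cite[\S5.1.1 and
\S5.2.1]{slps}.

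\subsection{Basic Fluid Model}

Flow $i$ keeps a bandwidth estimate $b_i$, called $x_i^{\mathrm{btl}}$
in~\cite{slps}. It normally sends at rate $x_i=\beta_i(q)b_i$, and it probes
at rate $\alpha_i(q)b_i$. The estimate follows the delivery rate $m_i$
measured while probing:
\begin{equation}\label{eq:b}
 \dot b_i=m_i-b_i,\qquad
 m_i=\begin{cases}
 \dfrac{\alpha_ib_i}{\alpha_ib_i+\sum_{j\ne i}\beta_jb_j}&\text{if }q>0,\\[2ex]
 \alpha_ib_i&\text{if }q=0.
 \end{cases}
\end{equation}
A common adaptation speed other than $1$ amounts to a change of the time unit.
Our results cover it, because they hold for all $d_i$ and $B$.

\begin{definition}
A \emph{trajectory} is a locally absolutely continuous function $(b,q)$ on
$[0,\infty)$, with all $b_i>0$ and $0\le q\le B$, that satisfies \eqref{eq:q}
and \eqref{eq:b} almost everywhere. An \emph{equilibrium} is a state at which
all right-hand sides vanish; some of its estimates may be zero. It is
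\emph{globally asymptotically stable} if it is Lyapunov stable and every
trajectory converges to it.
\end{definition}

A trajectory starts from every state with positive estimates
(Appendix~\ref{app:pre}). Positivity is needed because a zero estimate stays
zero. We say that flow $i$ \emph{starves} if $b_i\to0$.

\subsection{BBRv1 Fluid Model}

BBRv1 probes with gain $5/4$, subject to a window of twice the estimated
bandwidth-delay product:
\begin{equation}\label{eq:v1}
 \alpha_i=\min(\tfrac54,\Delta_i),\qquad \beta_i=\min(1,\Delta_i),\qquad
 \Delta_i(q)=\frac{2d_i}{d_i+q}.
\end{equation}

\subsection{BBRv2 Fluid Model}

BBRv2 keeps one estimated bandwidth-delay product in flight while cruising,
and $5/4$ of that volume while probing:
\begin{equation}\label{eq:v2}
 \alpha_i=\tfrac54\delta_i,\qquad\beta_i=\delta_i,\qquad
 \delta_i(q)=\frac{d_i}{d_i+q}.
\end{equation}
This reduction omits the reaction of BBRv2 to loss. We analyze it for every
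$B$, but it represents the protocol only while the buffer does not overflow.

\section{Theoretical Analysis}

We now state our results and compare them with those of~\cite{slps}.
Appendix~\ref{app} contains all proofs.

\subsection{BBRv1 Stability Analysis}

For a non-limiting buffer, \cite[Theorem 1]{slps} characterizes equilibria by
the condition that $q=d_i$ for every flow. This condition describes equilibria
in which all flows are active, and it cannot be met if the delays differ. The
dynamics converge nevertheless, because flows can drop out.

\begin{theorem}\label{thm:v1}
For all delays and every buffer size, every trajectory of the reduced BBRv1
model converges. The limit is as follows.
\begin{enumerate}
\item[(i)] If $B<d_2$, then $q=B$ after a finite time and $b\to b^*$, where
\begin{equation}\label{eq:v1limit}
 b_i^*=\frac{(\alpha_i(B)-y^*)_+}{\alpha_i(B)-1}\quad\text{if }d_i>B,
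 \qquad b_i^*=0\quad\text{if }d_i\le B,
\end{equation}
and $y^*>1$ is the unique solution of $\sum_ib_i^*=y^*$.
\item[(ii)] If $B\ge d_2$ and $d_1>d_2$, then $b\to(1,0,\dots,0)$, and $q$
converges to a point of $[d_2,\min(d_1,B)]$.
\item[(iii)] If $B\ge d_2=d_1$, then $q\to d_1$ and all flows with $d_i<d_1$
starve. The other estimates converge to positive limits with sum $1$.
\end{enumerate}
\end{theorem}

For $B\le\frac35d_N$, every $\alpha_i(B)$ equals $5/4$, and case (i) gives
$b_i^*=5/(4N+1)$. The fair equilibrium of \cite[Theorem 3]{slps} therefore
attracts all trajectories. For equal delays, case (iii) shows that all
trajectories converge to one of the equilibria in \cite[Theorems 1 and
2]{slps}. In cases (ii) and (iii), the states described generally form a
continuum of equilibria, which is why the theorem does not name a single
limit.

\subsection{BBRv2 Stability Analysis}

\subsubsection{Equilibrium}

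For equal delays $d$, Scherrer et al.\ found a fair equilibrium with
$q=\frac{N-1}{4N+1}d$, and they left open whether other equilibria exist. We
first extend this equilibrium to arbitrary delays.

\begin{theorem}\label{thm:eq}
Exactly one pair $(q^*,y^*)$ with $0<q^*\le B$ and $y^*\ge1$ satisfies
\begin{equation}\label{eq:star}
 \sum_is_i^*=1,\qquad\text{where }
 s_i^*=\Big(\frac{5\,\delta_i(q^*)}{y^*}-4\Big)_+,
\end{equation}
together with $y^*=1$ or $q^*=B$. With $b_i^*=5s_i^*/(4+s_i^*)$, the state
$(b^*,q^*)$ is an equilibrium of the reduced BBRv2 model. Its arrival rate is
$y^*$ and its shares are $s_i^*$.
\end{theorem}

\subsubsection{Stability Analysis}

Our main theorem strengthens \cite[Theorem 5]{slps} from local to global, and
from equal to arbitrary delays.

\begin{theorem}\label{thm:gas}
For all delays and every buffer size, the equilibrium of
Theorem~\ref{thm:eq} is globally asymptotically stable in the reduced BBRv2
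model.
\end{theorem}

In particular, no other equilibrium has all flows active, and no other
equilibrium attracts a trajectory. On a single queue, flows with equal delays
always converge to equal rates.

Unequal delays are difficult because each flow reacts to the queue with a
different strength. The proof rests on two observations. First, for the flows
that survive, this strength is an affine function of the equilibrium share.
Second, the measured delivery rate is concave in the share, so a certain
weighted sum $G$ of the deviations $b_i-b_i^*$ satisfies $\dot G\le-G$. The
first observation lets us express all cross terms between flows and queue
through $G$, and the second controls their sign.

Convergence is exponential unless a flow is exactly on the verge of starvation
or the buffer is exactly on the verge of overflow.

\begin{theorem}\label{thm:rate}
Assume that $5\delta_i(q^*)\ne4y^*$ for all $i$, and that $q^*<B$ or $y^*>1$.
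Let the BBRv2 flows adapt by $\dot b_i=\kappa_i(m_i-b_i)$ with arbitrary
speeds $\kappa_i>0$, and let $A=\{i:s_i^*>0\}$. Then $(b^*,q^*)$ is locally
exponentially stable with every rate below
\[
 \mu=\min\Big\{\min_{i\in A}\frac1{d_i+q^*},\
 \min_{i\in A}\frac{\kappa_ib_i^*}{5},\
 \min_{i\notin A}\kappa_i\Big(1-\frac{5\delta_i(q^*)}{4y^*}\Big)\Big\}>0 .
\]
If all $\kappa_i=1$, every trajectory converges with every such rate.
\end{theorem}

\subsubsection{Limiting Allocation}

By Theorem~\ref{thm:gas}, properties of the equilibrium are long-run
properties of all trajectories.

\begin{theorem}\label{thm:share}
Let $B\ge d_2/4$ in the reduced BBRv2 model. Then $y^*=1$, and on every
trajectory
\[
 x_i\to\frac{(d_i-4q^*)_+}{d_i+q^*},\qquad\text{where}\quad
 \frac{d_2}{9}\le q^*<\frac{d_2}{4}.
\]
Flow $k$ starves if and only if
\begin{equation}\label{eq:starve}
 \sum_{i<k}\frac{d_i-d_k}{4d_i+d_k}\ge\frac14 .
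\end{equation}
If the delays are evenly spaced between fixed values $d_N<d_1$, the number of
flows that do not starve is
\[
 (1+o(1))\sqrt{\frac{5d_1N}{2(d_1-d_N)}}\qquad\text{as }N\to\infty .
\]
\end{theorem}

\section{Insights and Discussion}

\subsection{Insights into BBR Performance}

The following statements concern the reduced models. The first one extends the
queue comparison of~\cite{slps} to unequal delays.

\begin{insight}
\textbf{The Second-Largest Delay Governs the Queue.} BBRv1 converges to a
state with packet loss exactly if $B<d_2$. For $B\ge d_2$, its limiting queue
is at least $d_2$, whereas that of BBRv2 is below $d_2/4$.
\end{insight}

BBRv2 is also less exclusive than BBRv1 in deep buffers: by \eqref{eq:starve},
flows 1 and 2 never starve. However, its tolerance for delay differences
shrinks as flows are added. Nine flows of delay $d$ starve a tenth flow of
delay at most $32d/37$.

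\begin{insight}
\textbf{BBRv2 Fairness Depends on Nearly Equal Delays.} If $B\ge d_2/4$ and
the delays are evenly spread over a fixed interval, the Jain index of the
limiting allocation is $O(N^{-1/2})$.
\end{insight}

Indeed, the Jain index is at most the fraction of flows with positive rate.
Among $1000$ flows spread evenly between $30$ and $40$\,ms, at most $100$
survive, by \eqref{eq:count} below.

\subsection{Insights into the Reduced Models}

\begin{insight}
\textbf{The Reduced Models Do Not Sustain Oscillation.} On a single
bottleneck, lasting oscillation among flows of one BBR version cannot be
explained by these models, whatever the delays and the buffer size.
\end{insight}

The models leave out feedback lags, RTT probing, minimum sending rates and
loss response. Our global results also use the common adaptation speed
of~\cite{slps}. Starvation in the model should thus be read as a persistent
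downward pressure on a flow, which an implementation may halt at a small rate.
This pressure can be weak. For BBRv2 with a deep buffer and delays between $30$
and $40$\,ms, we have $q^*<10$\,ms, so a starving estimate decays at the
asymptotic rate $1-\frac54\delta_i(q^*)<\frac1{16}$ per adaptation time. Short
traces need not reveal such a decay. We have not tested the predicted
allocations experimentally.

\section{Related Work}

The models, and the local theorems that we strengthen, are due to Scherrer et
al.~\cite{slps}. Scherrer, Perrig and Schmid~\cite{sps} combine a variant of
the BBRv1 model with CUBIC. They derive full-buffer equilibrium conditions and
a sufficient condition for starvation, and they analyze oscillation for one
flow of each kind. Formula \eqref{eq:v1limit} solves conditions of the same
form without CUBIC traffic; our contribution there is convergence and the
threshold $B<d_2$. Other recent work tests the fluid models
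experimentally~\cite{sarp25}, adds active queue management~\cite{sarp26}, or
models BBRv3~\cite{starlink}.

That BBRv1 favors long round-trip times is well known~\cite{hock,ma}. Ma et
al.~\cite{ma} explain informally, for two flows, how the queue grows until the
shorter flow becomes window-limited and loses its share.
Theorem~\ref{thm:v1}(ii) confirms this picture in the reduced model for any
number of flows. Tao et al.~\cite{tao} relate bandwidth shares to RTT ratios
in a different queueing model. Steady-state models~\cite{ware,mishra} address
competition with loss-based flows. The starvation found by Arun et
al.~\cite{arun} arises from non-congestive delay variation, which is absent
here.

Our proofs adapt several classical tools. Logarithmic Lyapunov functions are
standard for competing populations~\cite{goh}, and Hsu~\cite{hsu} combined
them with a resource term for the chemostat. Our BBRv2 function has this
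shape, with weights and correction terms specific to BBR. The quadratic
potential that we use for BBRv1 is of the kind introduced by
MacArthur~\cite{macarthur}; see also~\cite{cjr}. The proof of
Theorem~\ref{thm:rate} is a positive-realness argument in the spirit of
passivity-based flow control~\cite{wen}.

\section{Conclusion}

On a single bottleneck, the reduced models of BBRv1 and BBRv2 converge from
every state with positive estimates, for all delays and buffer sizes. Their
limits show that the second-largest delay governs the queue and that both
versions can starve flows of short delay. We leave open global convergence for
mixtures of the two versions, for unequal adaptation speeds, under feedback
lags, and in networks with several queues.

\appendix
\section{Analysis Proofs}\label{app}

Relations between derivatives hold almost everywhere. The letters $c$ and $K$
denote positive constants that may depend on the trajectory and may change
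from line to line. We use Barbalat's lemma~\cite{khalil} in the following
form: a nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to
zero.

\subsection{Preliminaries for Both Versions}\label{app:pre}

Let $\Sigma=\sum_ib_i$ and $\gamma_i=\alpha_i/\beta_i\in[1,\frac54]$. At
$q=0$, we have $y=\Sigma$ and $\dot b_i=b_i/4$. For $q>0$, equation
\eqref{eq:b} gives
\begin{equation}\label{eq:F}
 m_i=F_is_i,\qquad \ddt\ln b_i=\frac{\beta_iF_i}{y}-1,\qquad
 F_i=\frac{\gamma_i}{1+(\gamma_i-1)s_i},
\end{equation}
and
\begin{equation}\label{eq:Fbound}
 1+\tfrac45(\gamma_i-1)(1-s_i)\le F_i\le\gamma_i .
\end{equation}

\begin{lemma}\label{lem:pre}
On every trajectory, $q>0$ from some time on. From that time on, $b$ and $q$
are bounded, $c\le y\le K$, the functions $b,q,s$ are Lipschitz in $t$, and
\[
 \Sigma\ge1-Ke^{-t},\qquad b_i\le1+Ke^{-t}.
\]
\end{lemma}

\begin{proof}
While $\Sigma>1$, both branches of \eqref{eq:b} give
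$\dot\Sigma\ge1-\Sigma$. Hence, if $\Sigma(t_0)>1$, then $\Sigma>1$ at all
later times. In that case $q(t_1)=0$ is impossible for $t_1>t_0$: just before
$t_1$ we would have $y>1$ and $q<B$, so $q$ would be strictly increasing.

Suppose instead that $\Sigma\le1$ at all times. Then $y\le1$, so $q$ is
nonincreasing. If $q$ reached zero, it would stay there and $\Sigma$ would
grow exponentially, a contradiction. This proves the first claim.

For $q>0$, we have $s_i\le m_i\le1$. Thus $\dot\Sigma\ge1-\Sigma$ and
$\dot b_i\le1-b_i$. These inequalities give the displayed bounds and keep
$\Sigma$ between positive constants. Moreover,
$\beta_N(q)\Sigma\le y\le\beta_1(q)\Sigma$. Since $\beta_1(q)\to0$ as
$q\to\infty$, the queue is bounded, and then $c\le y\le K$. The derivatives of
$b$, $q$ and $s$ are therefore bounded.
\end{proof}

Trajectories exist for the following reason. For $q>0$, the system is a
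locally Lipschitz equation with reflection at $B$. The bounds above and
$\dot b_i\ge-b_i$ keep the estimates finite and positive. At $q=0$ with
$\Sigma<1$, the estimates grow until $\Sigma=1$. From $q=0$ with $\Sigma\ge1$,
the solution of the first branch of \eqref{eq:b} enters $q>0$ at once: either
$y>1$, or $y=1$ and $\dot\Sigma>0$ by \eqref{eq:Fbound} and $N\ge2$. It then
has $\Sigma>1$, so it never returns to $q=0$.

When proving convergence, we shift time so that Lemma~\ref{lem:pre} applies
from $t=0$.

\subsection{Proof of Theorem~\ref{thm:v1}}

Let $\ell=\liminf_{t\to\infty}q$. By \eqref{eq:v1}, we have
$\beta_i=1<\alpha_i$ for $q<d_i$, and $\alpha_i=\beta_i$ for $q\ge d_i$. In
particular,
\begin{equation}\label{eq:capped}
 d_i\le\ell\quad\Longrightarrow\quad\gamma_i\to1\ \text{ and }\ F_i\to1 .
\end{equation}

\paragraph{Step 1: Short flows decay exponentially.}
If $d_j>d_i$, then
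\begin{equation}\label{eq:adv}
 \beta_jF_j-\beta_i=\beta_j(F_j-1)+(\beta_j-\beta_i)
 \ge c\,\big[(1-s_j)+(q-d_i)_+\big].
\end{equation}
To see this, suppose first that $q\le(d_i+d_j)/2$. Then $\beta_j=1$,
$\gamma_j-1\ge c$ and $1-\beta_i=(q-d_i)_+/(q+d_i)$, so \eqref{eq:Fbound}
gives the claim. For larger $q$ in the bounded range of the trajectory, we
have $\beta_j-\beta_i\ge c$, while the bracket is bounded.

Now let $d_i\le\ell$ and $d_i<d_2$. Apply \eqref{eq:adv} with $j=1$ and $j=2$,
and use $(1-s_1)+(1-s_2)\ge1$ and \eqref{eq:capped}. For large $t$, this gives
\[
 \ddt\ln\frac{b_1b_2}{b_i^2}
 =\frac{\beta_1F_1+\beta_2F_2-2\beta_iF_i}{y}\ge c .
\]
Since $b_1b_2$ is bounded,
\begin{equation}\label{eq:decay}
 b_i\le Ke^{-ct}\qquad\text{whenever }d_i\le\ell\text{ and }d_i<d_2 .
\end{equation}

\paragraph{Step 2: The case $\ell<d_2$.}
Let $A=\{i:d_i>\ell\}$, which contains $1$ and $2$, and let
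$a=\min_{i\in A}d_i>\ell$. Whenever $q<a$, every flow in $A$ has $\beta_i=1$.
At such times, Lemma~\ref{lem:pre} and \eqref{eq:decay} give
\[
 y\ge\Sigma-\sum_{i\notin A}b_i\ge1-Ke^{-ct},\qquad\text{hence}\qquad
 \dot q\ge-Ke^{-ct}.
\]
So $\min(q,a)-(K/c)e^{-ct}$ is nondecreasing and bounded. Its limit must be
$\ell<a$. It follows that $q<a$ eventually, that $q\to\ell$, and that
$\int_0^\infty|\dot q|\,\mathrm dt<\infty$.

Define
\[
 \Psi(b,q)=\frac{y^2}{2}+\sum_i\Big(\frac{\gamma_i-1}{2}x_i^2-\alpha_ix_i\Big),
 \qquad h_i=y+(\gamma_i-1)x_i-\alpha_i .
\]
Then $\partial\Psi/\partial b_i=\beta_ih_i$ and
$\dot b_i=-b_ih_i/(y+(\gamma_i-1)x_i)$. As $\Psi$ is Lipschitz in $q$ on
bounded sets,
\[
 \dot\Psi\le-\tfrac45\sum_is_ih_i^2+K|\dot q| .
\]
Since $\Psi$ is bounded, each $s_ih_i^2$ is integrable. Barbalat's lemma
yields $s_ih_i^2\to0$, and hence $b_ih_i\to0$.

Every limit point of $b$ is thus supported on some set $I\subseteq A$, on
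which it solves
\[
 \sum_{j\in I}b_j+(\alpha_i(\ell)-1)b_i=\alpha_i(\ell),\qquad i\in I .
\]
This linear system has a positive definite matrix, so there are finitely many
limit points. The limit set of a bounded continuous curve is connected, so $b$
converges to some $b^*$. Let $y^*=\sum_ib_i^*$, which is the limit of $y$.

The limit of each $h_i$ is nonnegative, since otherwise $b_i$ would grow
exponentially. Together with $b_ih_i\to0$, this gives
\[
 b_i^*=\frac{(\alpha_i(\ell)-y^*)_+}{\alpha_i(\ell)-1}\quad(i\in A),\qquad
 y^*=\sum_{i\in A}\frac{(\alpha_i(\ell)-y^*)_+}{\alpha_i(\ell)-1}.
\]
The last sum is nonincreasing in $y^*$, and it is at least $|A|\ge2$ for
$y^*\le1$. Hence $y^*$ is the unique solution, and $y^*>1$. Because $q$ is
bounded and $y\to y^*>1$, the queue reaches $B$ in finite time and stays
there. Thus $\ell=B$.

We have shown that $\ell<d_2$ implies $B<d_2$ and the conclusion of (i).
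Conversely, $B<d_2$ implies $\ell<d_2$. This proves (i), and it shows that
$\ell\ge d_2$ in cases (ii) and (iii).

\paragraph{Step 3: The case $\ell\ge d_2$ and $d_1>d_2$.}
Let $Z=\sum_{i\ge2}b_i/b_1$. For $i\ge2$, \eqref{eq:capped} gives
$\beta_iF_i\le\beta_2+o(1)$. Also $1-s_1\ge cZ/(1+Z)$, since all $\beta_i$ lie
in $[c,1]$. By \eqref{eq:F} and \eqref{eq:adv},
\begin{equation}\label{eq:Z}
 \frac{\dot Z}{Z}\le-c\Big[\frac{Z}{1+Z}+(q-d_2)_+\Big]+o(1).
\end{equation}
At large times, $\ln Z$ therefore decreases at a uniform rate whenever $Z$
exceeds a given positive level. Hence $Z\to0$. It follows that $s_1\to1$,
$m_1\to1$ and $b\to(1,0,\dots,0)$.

Suppose that $q$ does not converge, and choose $\ell<a<a'<\limsup q$. There
are arbitrarily late intervals $[t_0,t_1]$ with $q(t_0)=a$, $q(t_1)=a'$ and
$q\ge a$ throughout. Since $a>d_2$, \eqref{eq:Z} gives $\dot Z\le-cZ$ on all
sufficiently late ones, with the same $c$. Moreover,
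\[
 \dot q\le y-1\le b_1(1+Z)-1\le K(Z+e^{-t}).
\]
Integration yields $a'-a\le K(Z(t_0)+e^{-t_0})$, which tends to zero as
$t_0\to\infty$. This is a contradiction, so $q\to\ell$. Finally,
$y\to\beta_1(\ell)$. If $\ell>d_1$, then $\dot q\le-c$ eventually, which is
impossible. Hence $d_2\le\ell\le\min(d_1,B)$, proving (ii).

\paragraph{Step 4: The case $\ell\ge d_2=d_1$.}
Flows with $d_i<d_1$ starve by \eqref{eq:decay}. By \eqref{eq:capped},
$\sum_im_i\to1$, so $\Sigma\to1$. Fix $a>d_1$. At large times, $q\ge a$
implies $y\le\beta_1(a)\Sigma\le1-c$. Thus $\limsup q\le a$, and therefore
$q\to d_1$.

If $d_i=d_j=d_1$, the derivative of $\ln(b_i/b_j)$ is $\beta_1(F_i-F_j)/y$. By
\eqref{eq:F}, it is zero or has the sign opposite to $\ln(b_i/b_j)$. So
$|\ln(b_i/b_j)|$ is nonincreasing, and by continuity $b_i/b_j$ has a positive
finite limit. Together with $\Sigma\to1$, this proves (iii). \qed

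\subsection{Proof of Theorem~\ref{thm:eq}}

The function
\[
 S(q,y)=\sum_i\big(5\delta_i(q)/y-4\big)_+
\]
is continuous and nonincreasing in both arguments, and strictly decreasing
where it is positive. Follow the path that first raises $q$ from $0$ to $B$ at
$y=1$ and then, if $B<\infty$, raises $y$ to infinity at $q=B$. Along this
path, $S$ falls from $N\ge2$ to $0$. It thus equals $1$ at exactly one point,
and this point has $q^*>0$.

If $s_i^*>0$, then $\delta_i(q^*)=y^*(4+s_i^*)/5$. Hence
$\delta_i(q^*)b_i^*=y^*s_i^*$, which also holds if $s_i^*=0$. So the state has
arrival rate $y^*$ and shares $s_i^*$. By \eqref{eq:F},
$m_i=5s_i^*/(4+s_i^*)=b_i^*$. Finally, $\dot q=0$, because either $y^*=1$, or
$q^*=B$ and $y^*\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:gas}}

Write $g=5/4$ and $\eps=1/4$. For $q>0$, the estimates obey
\[
 \dot b_i=f(s_i)-b_i,\qquad f(s)=\frac{gs}{1+\eps s}.
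\]

\paragraph{Step 1: Normalization.}
With $\delta_i^*=\delta_i(q^*)$, define the constants
\[
 \nu=\frac{y^*}{g},\qquad\theta_i=1+\eps s_i^*,\qquad
 \rho_i=\frac{\nu\theta_i}{\delta_i^*}-1,\qquad T=\sum_i\theta_is_i^* .
\]
Equation \eqref{eq:star} says that $\nu\theta_i=\max(\nu,\delta_i^*)$. Since
$s_1^*>0$ and $q^*>0$, we have $\nu<\delta_1^*<1$. Therefore
\begin{equation}\label{eq:const}
 0<\nu\le\nu\theta_i<1,\qquad\rho_i\ge0,\qquad\rho_is_i^*=0,\qquad
 \rho_i\theta_i=\rho_i,\qquad b_i^*=\frac{gs_i^*}{\theta_i}.
\end{equation}
Next, define the variables
\[
 v=\frac q{q^*},\qquad\eta=\frac y{y^*},\qquad\tilde s_i=s_i-s_i^*,\qquad
 E_i=\frac{\nu\theta_i}{\delta_i(q)} .
\]
Note that $\sum_i\tilde s_i=0$. The function $1/\delta_i$ is affine in $q$ and
equals $1$ at $q=0$, so $1/\delta_i(q)=1-v+v/\delta_i^*$. This gives two
expressions for $E_i$:
\begin{equation}\label{eq:E}
 E_i=v+(1-v)\nu\theta_i+v\rho_i=1+(v-1)(1-\nu\theta_i)+v\rho_i .
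\end{equation}
From $b_i=ys_i/\delta_i$ and $y=g\nu\eta$, we also get
\begin{equation}\label{eq:bE}
 \theta_ib_i/g=\eta s_iE_i .
\end{equation}

The Lyapunov function will be built from
\[
 G=\sum_i\frac{\theta_i^2}{g}(b_i-b_i^*),\qquad
 L=\sum_{i:\,s_i^*>0}\theta_is_i^*\ln\frac{b_i^*}{b_i},\qquad
 W=\frac{T(q-q^*)^2}{2gq^*}.
\]

\paragraph{Step 2: The derivative of $G$.}
Direct computation gives
\[
 \frac{\theta_i^2}{g}\big(f(s_i)-f(s_i^*)\big)
 =\frac{\theta_i\tilde s_i}{1+\eps s_i}
 =\tilde s_i-\frac{\eps\tilde s_i^2}{1+\eps s_i}.
\]
Summing over $i$, and using $b_i^*=f(s_i^*)$ and $\sum_i\tilde s_i=0$, we
obtain
\begin{equation}\label{eq:Gdot}
 \dot G=-G-Q,\qquad Q=\sum_i\frac{\eps\tilde s_i^2}{1+\eps s_i}
 \ge\frac15\sum_i\tilde s_i^2 .
\end{equation}

\paragraph{Step 3: The derivative of $L$.}
Set
\[
 X=\eta\sum_i\theta_i\tilde s_i,\qquad
 M=\eta\sum_i\theta_is_i(1-\nu\theta_i)>0,\qquad
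 R=\eta v\sum_i\rho_is_i\ge0 .
\]
By \eqref{eq:const}, \eqref{eq:bE} and the second expression in \eqref{eq:E},
\begin{equation}\label{eq:G}
 G=\eta\sum_i\theta_is_iE_i-T=X+T(\eta-1)+(v-1)M+R .
\end{equation}

Let $r_i=f(s_i)/b_i>0$, so that $\dot b_i/b_i=r_i-1$. By \eqref{eq:bE},
$\theta_i/r_i=\eta E_i(1+\eps s_i)$. We use the inequality
$1-r_i\le1/r_i-1$ and the identity
$s_i^*(1+\eps s_i)=\theta_is_i-\tilde s_i$:
\begin{align*}
 \dot L=\sum_i\theta_is_i^*(1-r_i)
 &\le\eta\sum_is_i^*(1+\eps s_i)E_i-T\\
 &=G-\eta\sum_i\tilde s_iE_i\\
 &=G-R+\nu(v-1)X .
\end{align*}
The last line uses the first expression in \eqref{eq:E}, together with
$\sum_i\tilde s_i=0$ and $\rho_i\tilde s_i=\rho_is_i$. Eliminating $X$ by
\eqref{eq:G} yields
\begin{equation}\label{eq:Ldot}
 \dot L\le(1-\nu+\nu v)(G-R)-\nu T(v-1)(\eta-1)-\nu M(v-1)^2 .
\end{equation}

\paragraph{Step 4: The derivative of $W$.}
If $0<q<q^*$, then $\dot q=y-1\ge y-y^*$. If $q>q^*$, then $q^*<B$, so $y^*=1$
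and $\dot q\le y-y^*$. In all cases $(v-1)\dot q\le(v-1)(y-y^*)$, and hence
\[
 \dot W=\frac Tg(v-1)\dot q\le\nu T(v-1)(\eta-1).
\]
This cancels the middle term of \eqref{eq:Ldot}. Since $1-\nu+\nu v>0$ and
$R\ge0$,
\begin{equation}\label{eq:LW}
 \dot L+\dot W\le(1-\nu)G+\nu vG-\nu M(v-1)^2 .
\end{equation}

\paragraph{Step 5: The Lyapunov function.}
For a constant $\bar v\ge1$, let
\[
 V=L+W+(1-\nu)G+\nu\bar v\,G_+ .
\]
By \eqref{eq:Gdot}, $\ddt G_+\le-G_+$. While $0<v\le\bar v$, we also have
$vG\le\bar vG_+$. Combining these facts with \eqref{eq:Gdot} and \eqref{eq:LW}
gives
\begin{equation}\label{eq:Vdot}
 \dot V\le-(1-\nu)Q-\nu M(v-1)^2\le0\qquad\text{while }0<v\le\bar v .
\end{equation}
Furthermore, $\bar vG_+\ge G$ and $\theta_is_i^*=\theta_i^2b_i^*/g$, so
\begin{equation}\label{eq:Vpos}
 V\ge W+L+G=W+\sum_i\frac{\theta_i^2}{g}
 \Big(b_i-b_i^*-b_i^*\ln\frac{b_i}{b_i^*}\Big),
\end{equation}
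where the bracket is read as $b_i$ if $b_i^*=0$. Each bracket is nonnegative
and vanishes only at $b_i=b_i^*$. Thus $V$ is continuous near the equilibrium,
zero at it, and positive elsewhere.

\paragraph{Step 6: Stability and convergence.}
Take $\bar v=2$. Then \eqref{eq:Vdot} holds in a neighborhood of the
equilibrium. On the part with $b\ge0$ of any small sphere around the
equilibrium, $V$ has a positive minimum. A trajectory that starts inside the
sphere with a smaller value of $V$ cannot reach it. This is Lyapunov
stability.

Now take any trajectory. By Lemma~\ref{lem:pre}, we can choose $\bar v\ge1$
such that $0<v\le\bar v$ at all times. The same lemma and \eqref{eq:const}
give $M\ge c$. Since $V\ge0$, integrating \eqref{eq:Vdot} shows that
\[
 \int_0^\infty\Big(\sum_i\tilde s_i^2+(v-1)^2\Big)\mathrm dt<\infty .
\]
The integrand is Lipschitz, so $s\to s^*$ and $q\to q^*$ by Barbalat's lemma.
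Then $f(s_i)\to b_i^*$, and $\dot b_i=f(s_i)-b_i$ implies $b_i\to b_i^*$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Near the equilibrium, the estimates obey the smooth equations
\[
 \dot b_i=\kappa_ib_i\Big(\frac{g}{y/\delta_i(q)+\eps b_i}-1\Big).
\]
For $i\notin A$, the only nonzero entry in row $i$ of the Jacobian is the
diagonal entry $\kappa_i(g\delta_i^*/y^*-1)\le-\mu$. The Jacobian is thus
block triangular, and it remains to treat the block of the flows in $A$ and
the queue. For $i\in A$, the denominator above equals $g$ at equilibrium. Put
\[
 z_i=\delta_i^*(b_i-b_i^*),\quad w=q-q^*,\quad k_i=\frac{\kappa_ib_i^*}{g},
 \quad a_i=\frac1{d_i+q^*},\quad\bar a=\sum_{i\in A}s_i^*a_i .
\]
The numbers $a_i$, $\bar a$ and $\eps k_i$ are all at least $\mu$.

If $q^*<B$, then $y^*=1$, and the linearized block is
\[
 \dot w=\sum_{i\in A}z_i-\bar aw,\qquad
 \dot z_i=-k_i(\dot w+a_iw+\eps z_i).
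\]
Suppose that it has an eigenvalue $\lambda$ with
$\operatorname{Re}\lambda>-\mu$. An eigenvector satisfies
$(\lambda+\eps k_i)z_i=-k_i(\lambda+a_i)w$. So $w\ne0$, and
\[
 \lambda+\bar a+\sum_{i\in A}k_i\frac{\lambda+a_i}{\lambda+\eps k_i}=0 .
\]
In each fraction, numerator and denominator have positive real parts and the
same imaginary part. Each fraction therefore has positive real part, as does
$\lambda+\bar a$. This is a contradiction.

If $y^*>1$, then $q^*=B$ and $y\ge1+c$ near the equilibrium. From a nearby
state, the queue reaches $B$ within time $O(|w|)$, during which $b$ moves by
$O(|w|)$. The queue then stays full while $b$ remains near $b^*$. At $q=B$,
the linearized block is
\[
 \dot z=-D(\eps I+\mathbf 1\mathbf 1^{\top})z,\qquad
 D=\operatorname{diag}(k_i).
\]
Its matrix is similar to the symmetric matrix
$-\eps D-D^{1/2}\mathbf 1\mathbf 1^{\top}D^{1/2}$, whose eigenvalues are at
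most $-\mu$.

In both cases, all eigenvalues have real part at most $-\mu$, which gives
local exponential stability with every smaller rate. If all $\kappa_i=1$,
every trajectory enters the corresponding neighborhood by
Theorem~\ref{thm:gas}. \qed

\subsection{Proof of Theorem~\ref{thm:share}}

We have $S(q,1)=\sum_i(d_i-4q)_+/(d_i+q)$, and therefore
\[
 S(d_k/4,1)=4\sum_{i<k}\frac{d_i-d_k}{4d_i+d_k}.
\]
For $k=2$, this value is below $1$. Hence $q^*<d_2/4\le B$ and $y^*=1$, and
Theorem~\ref{thm:gas} gives the limiting rates. Since $s_1^*\ge s_2^*$, we
have $s_2^*\le1/2$, which implies $q^*\ge d_2/9$. Flow $k$ starves exactly if
$q^*\ge d_k/4$, that is, if $S(d_k/4,1)\ge1$. This is \eqref{eq:starve}.

For even spacing $h=(d_1-d_N)/(N-1)$, the sum in \eqref{eq:starve} lies
between $hk(k-1)/(10d_1)$ and $hk(k-1)/(10d_k)$. Let $n$ be the number of
flows that do not starve; these are the flows $1,\dots,n$. Since flow $n$ does
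not starve,
\begin{equation}\label{eq:count}
 n(n-1)<\frac{5d_1}{2h}.
\end{equation}
Thus $n=O(\sqrt N)$. For large $N$, flow $n+1$ therefore exists, and
$d_{n+1}\to d_1$. This flow starves, so $n(n+1)\ge5d_{n+1}/(2h)$. The two
bounds give $n=(1+o(1))\sqrt{5d_1/(2h)}$, as claimed. \qed

\end{document}
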